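# Approximating Directed Spanners of Bounded Stretch below √n

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of installing as few links as possible in an $n$-vertex network so that prescribed pairs of vertices come within prescribed distances. Links have unit cost and positive integer lengths, and all distance bounds are at most $d$. We give a randomized algorithm, polynomial in $n$ and $d$, that installs $\tilde O(d^8n^{1/2-1/144})\cdot(\mathrm{OPT}+n)$ links. For $d=3$ we obtain $\tilde O(n^{1/3-1/6000})\cdot(\mathrm{OPT}+n)$ links.

For spanners with unit costs and unit lengths, the first bound is an $\tilde O(n^{1/2-1/144})$-approximation for the directed $d$-spanner problem for every fixed $d$. This improves the $\tilde O(\sqrt n)$ ratio known for $d\ge5$. The second bound improves the $\tilde O(n^{1/3})$ ratio for directed and undirected 3-spanners. In the directed case it is polynomially smaller than the integrality gap of the flow relaxation.

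## 1 Introduction

Dodis and Khanna [12] asked how well one can approximate the cheapest network in which all distances are small. We study the following unit-cost form of their question.

**PROBLEM:** Pairwise Distance-$d$

**INSTANCE:** A directed or undirected graph on $n$ vertices with positive integer edge lengths, a subset of edges that are already installed, and a list of pairs $(s,t)$ with integer bounds $d(s,t)\le d$. The full graph meets all the bounds.

**GOAL:** Install the fewest further edges so that each listed pair is joined by a path of installed edges of length at most $d(s,t)$.

We write OPT for the optimum value. The following special cases have $n=O(\mathrm{OPT})$ once isolated vertices are removed.

- **$d$-Spanner:** lengths are one, nothing is installed, and the ends of every edge must be within distance $d$. Transitive-closure spanners [4] are the case of a transitively closed digraph.
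- **Distance-$d$ with an empty initial network [12]:** nothing is installed, and all pairs must be within distance $d$.

**Related Work:** Kortsarz and Peleg [16] gave an $O(\log n)$-approximation for 2-Spanner. For arbitrary costs and $d\ge3$, Dodis and Khanna [12] rounded a multicommodity flow relaxation to obtain a ratio of $O(n\log d)$. They also proved $2^{\log^{1-\varepsilon}n}$-hardness, assuming that NP has no quasi-polynomial time algorithms. Elkin and Peleg [13] proved the same hardness for directed $d$-Spanner with unit costs.

For directed $d$-Spanner, the ratio was reduced to $\tilde O(n^{1-1/d})$ by Bhattacharyya et al. [4], to $\tilde O(n^{2/3})$ by Dinitz and Krauthgamer [10], and to $O(\sqrt n\log n)$ by Berman et al. [2]. As far as we know, the last bound has not been improved for any $d\ge5$.

A ratio of $\tilde O(n^{1/3})$ is known for $d=3$ [2] and for $d=4$ [11]. It essentially matches the integrality gap of the flow relaxation, which is $\Omega(n^{1/3-\varepsilon})$ in directed graphs for every fixed $d\ge3$ and $\varepsilon>0$ [10]. In undirected graphs, larger stretch is easier because sparse spanners always exist [1]. For arbitrary lists of pairs, the known ratios include $\tilde O(n^{3/5+\varepsilon})$ with unit costs and lengths [6], and $\tilde O(n^{4/5+\varepsilon})$ with arbitrary costs and polynomially bounded lengths [14].

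| Unit costs and lengths | Earlier ratio | This paper |
|---|---|---|
| 3-Spanner, directed or undirected | $\tilde O(n^{1/3})$ [2] | $\tilde O(n^{1/3-1/6000})$ |
| 4-Spanner | $\tilde O(n^{1/3})$ [11] | not improved |
| Directed $d$-Spanner, fixed $d\ge5$ | $\tilde O(n^{1/2})$ [2] | $\tilde O(n^{1/2-1/144})$ |

*Figure 1: Approximation ratios for spanners*

**Our Results:** The main result, Theorem 4.1, is an algorithm for Pairwise Distance-$d$ that installs $\tilde O(d^8n^{1/2-1/144})(\mathrm{OPT}+n)$ edges. The exponent of $n$ does not depend on $d$. Hence both special cases above can be approximated within a factor polynomially below $\sqrt n$ whenever $d=n^{o(1)}$.

Theorem 5.1 lowers the factor to $\tilde O(n^{1/3-1/6000})$ when $d=3$. By the gap of [10], such a guarantee cannot be proved for directed 3-Spanner by comparing with the value of the flow relaxation. Figure 1 lists the consequences for spanners.

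Both algorithms rest on one dichotomy. Either random sampling connects a pair, or the part of its optimal path that is still missing lies among many nearly disjoint candidate paths. In the second case, one correct edge nearly determines the rest of that part. An edge of the optimum serves many pairs, so a single correct guess can be propagated to other pairs, and from them to further edges. After a constant number of steps the propagation must expose a cheap partial solution, since otherwise it would find more optimal edges than there are.

Several ingredients come from earlier work.

- The layered graph is a variant of the one in [12].
- The use of arborescences for pairs with many relevant vertices follows [4, 10, 2].
- Rounding with random thresholds at vertices follows [10, 2].
- Guessing an element of the optimum and expanding from it is the approach of [3]. It was combined with buying all high-degree elements in [7, 8].
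- Weight doubling is as in [9], and rounding inside the ellipsoid method is as in [5].

The gains in the exponents are small, and we have not optimized them. The results do not cover arbitrary costs. They give no improvement when $d$ is a large power of $n$, and they are approximation ratios only when $n=O(\mathrm{OPT})$.

## 2 Preliminaries

The notation $\tilde O$ hides powers of $\log(nd)$. For a nonnegative vector $y$ indexed by arcs, put $y(A)=\sum_{e\in A}y_e$, and let $|y|$ be the sum of all entries. We first turn distance bounds into reachability requirements.

**Lemma 2.1** *An instance of Pairwise Distance-$d$ can be converted into a digraph $\Gamma$ on $N\le n(d+1)^2$ vertices, a set of free arcs, and a list of pairs, with the following properties.*

1. *The vertices lie in layers $0,\dots,d$. Arcs go from one layer to the next, and there are no parallel arcs. Every pair goes from layer $0$ to layer $d$.*
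2. *The free arcs and at most $2d\cdot\mathrm{OPT}$ further arcs connect all the pairs.*
3. *If the free arcs and $m$ further arcs connect all the pairs, we can recover a solution with at most $m$ edges.*

**Proof.** The vertices are the triples $(v,i,j)$ with $i,j\ge0$ and $i+j\le d$. Such a triple lies in layer $i$ and represents being $j$ time units short of $v$ at time $i$.

The arcs $(v,i,j)\to(v,i+1,j-1)$ for $j\ge1$, and $(v,i,0)\to(v,i+1,0)$ for $i<d$, are free. An edge from $u$ to $v\ne u$ of length $\ell$ gives the arcs $(u,i,0)\to(v,i+1,\ell-1)$ for $i+\ell\le d$. These are free if the edge is installed. An undirected edge gives arcs in both directions.

Replace the pair $(s,t)$ by $\big((s,0,d-d(s,t)),\,(t,d,0)\big)$. Paths between these two vertices correspond to walks from $s$ to $t$ of length at most $d(s,t)$. Each edge gives at most $2d$ arcs, and each non-free arc comes from one edge. ∎

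From now on we work in $\Gamma$ and use the following conventions.

- We write $u\preceq v$ if $\Gamma$ has a path from $u$ to $v$, possibly with no arcs. For a pair $D=(s,t)$, put $V_D=\{z:s\preceq z\preceq t\}$.
- $F$ is the set of arcs that are free or have been bought. The algorithms proceed in rounds, and within a round $F$ refers to this set at the start of the round.
- $\mathcal D$ is the set of pairs not connected by $F$, and $k=|\mathcal D|$.
- For the analysis, fix an optimal solution $H$ in $\Gamma$, including the free arcs, and a path $P_D\subseteq H$ for every pair $D$.
- We try $\tau=N,2N,4N,\dots$, up to the first value that is at least $N^2$, and keep the best result. We analyze the first $\tau$ that is at least the number of non-free arcs of $H$. Thus
$$|H\setminus F|\le\tau,\qquad N\le\tau=O\big(d^2(\mathrm{OPT}+n)\big).\tag{1}$$

Each algorithm has a parameter $\alpha$ and aims to buy about $\alpha\tau$ arcs. If $\alpha\tau\ge N^2$ it buys every arc, so we assume $\alpha\tau<N^2$. Our bounds hold in expectation. Repeating an algorithm makes them hold with high probability.

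**Lemma 2.2** *For any $w\ge1$, we can find $O(N+N^2\log N/w)$ arcs that connect every pair with $|V_D|>w$.*

**Proof.** There are at most $N^2$ such sets $V_D$, so the greedy algorithm hits all of them with $O(1+N\log N/w)$ vertices. At each chosen vertex, buy an in-arborescence on all its ancestors and an out-arborescence on all its descendants. ∎

If arcs are bought independently with probabilities $\min(1,y_e)$, then some arc of $A$ is bought with probability at least
$$1-e^{-y(A)}\ \ge\ \tfrac12\min(1,y(A)).\tag{2}$$
We also need a second moment bound.

**Lemma 2.3** *Let $h$ be nonnegative weights, of total $\phi\le1$, on tuples $r=(r_1,\dots,r_m)$ with $m\le3$. For a set $J$ of positions, let $h(r_J)$ be the weight of the tuples that agree with $r$ on $J$. Suppose that each value $c$ in each position $i$ is selected independently, with probability at least $\gamma_i(c)$. Suppose also that, for some $C\ge1$,*
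$$h(r_J)\le C\prod_{i\in J}\gamma_i(r_i)$$
*for all $r$ of positive weight and all nonempty $J$. Then, with probability at least $\phi/(8C)$, some tuple of positive weight has all its entries selected.*

**Proof.** By monotonicity, we may take the probabilities to be exactly $\gamma_i(c)$. Let $X$ be the sum of $h(r)/\prod_i\gamma_i(r_i)$ over the selected tuples of positive weight. Then $\mathbb E X=\phi$. Grouping pairs of tuples by the positions where they agree gives
$$\mathbb E X^2\le\sum_rh(r)\sum_J\frac{h(r_J)}{\prod_{i\in J}\gamma_i(r_i)}\le8C\phi .$$
The claim follows from $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

## 3 Bridges

This section gives two tools used by both algorithms. The first lists polynomially many arc sets, called bridges, some of which cheaply replace portions of the optimal paths. The second chooses among the bridges and supplies the arcs that are still missing.

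### 3.1 Growing Bridges from One Arc

Suppose we are given a set $F_0$ of arcs of $\Gamma$ and numbers $g,\lambda\ge1$. For every $D\in\mathcal D$ we are also given an acyclic digraph $\Gamma_D$, of size $N^{O(1)}$ and without parallel arcs, whose arcs are labelled by arcs of $\Gamma$. We assume the following.

**(A)** In $\Gamma_D$, every vertex has at most $g$ descendants and at most $g$ ancestors, counting itself.

**(B)** Every arc outside $F_0$ occurs as a label at most $\lambda k/\tau$ times in all the $\Gamma_D$ together.

A set $B$ of arcs of $\Gamma$ *bridges* a path $Q$ of $\Gamma_D$ if some path of $\Gamma_D$ with the same ends as $Q$ has all its labels in $F_0\cup B$.

**Lemma 3.1** *Fix an integer $q\ge1$. Under (A) and (B), we can compute in polynomial time a family $\mathcal B$ of arc sets and a number*
$$1\le\beta=\tilde O\big(d^{(q+3)/2}\,\tau^{1/q}\lambda^{(q+1)/2}g^{q}\big)$$
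*with the following property. Take at most one path from each $\Gamma_D$, each with at most $d$ arcs, such that altogether they use at most $\tau$ distinct labels outside $F_0$. Then there are members of $\mathcal B$, of total size at most $\beta\tau$, such that all but at most $k/20$ of the paths are bridged by one of them.*

**Proof.** Let $T$ be the total number of arcs in the $\Gamma_D$, and put
$$\sigma=\frac k\tau,\qquad L=1+\lceil\log_2(1+T)\rceil,\qquad R=80dL\lambda g^2,$$
$$\beta=\frac{160\,d\,\tau^{1/q}R^{(q+1)/2}}g,\qquad \theta_j=\frac{80\,d\lambda g\sigma R^{j-1}}\beta .$$

*One step of the construction.* The step takes an index $j$ and a set $U$ of labels outside $F_0$. Let $S$ be the set of arcs of the $\Gamma_D$ whose labels lie in $U$. We call these arcs *seeds*.

Given a set $B$, the *forward region* of a seed consists of the vertices reachable from its tail along arcs with labels in $F_0\cup B$. Its *backward region* consists of the vertices that reach its tail in this way. A *border arc* of the seed is an arc that leaves its forward region or enters its backward region. The *load* of a label is the number of seeds that have a border arc with that label. Labels in $F_0\cup B$ have load zero.

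Start with $B=\emptyset$. While some label has load at least $\theta_j$, add it to $B$. Each addition enlarges a region of at least $\theta_j$ seeds, and each region has at most $g$ vertices. Hence
$$|B|\le 2g|S|/\theta_j.\tag{3}$$

At the end, every load is less than $\theta_j$. By (A), a seed has at most $2\binom g2\le g^2$ border arcs. For $z=1,2,4,\dots$, let $U^{(z)}$ be the set of labels whose final load lies in $[z,2z)$. At most $L$ of these classes are nonempty, and
$$|U^{(z)}|\le g^2|S|/z.\tag{4}$$

*The family.* Try every $U_0=\{e\}$ with $e\notin F_0$. For $j=1,\dots,q$, run the step with index $j$ on $U_{j-1}$, put the resulting $B$ into $\mathcal B$, and try every nonempty class as $U_j$. Also put $\emptyset$ into $\mathcal B$. The family has at most $1+qN^2L^{q-1}$ members.

*Analysis.* Consider any set of more than $k/20$ of the given paths, none of them bridged by $\emptyset$. We claim that some $B\in\mathcal B$ bridges $m\ge1$ of them and has $|B|\le\beta m/\sigma$. Applying the claim repeatedly to the paths not yet bridged proves the lemma, because $\beta k/\sigma=\beta\tau$.

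To prove the claim, first prune the set. Whenever a label outside $F_0$ appears on at least one but fewer than $\sigma/20$ of the remaining paths, delete those paths. At most $\tau\sigma/20=k/20$ paths are deleted, so some survive. Let $H^*$ be the set of labels outside $F_0$ on the survivors. Then $1\le|H^*|\le\tau$, and each label of $H^*$ appears on at least $\sigma/20$ survivors.

Start from $U_0=\{e\}$ with $e\in H^*$, and write $U_j^*=U_j\cap H^*$. We maintain
$$U_j^*\neq\emptyset,\qquad |U_j|\le R^j|U_j^*|.\tag{5}$$
At step $j$, let $\mathcal P$ be the set of survivors that carry a label from $U_{j-1}^*$. A path has at most $d$ labels, so $|\mathcal P|\ge\sigma|U^*_{j-1}|/(20d)$. By (B) and (5),
$$|S|\le\lambda\sigma|U_{j-1}|\le20d\lambda R^{j-1}|\mathcal P|.\tag{6}$$
Together with (3), this gives $|B|\le\beta|\mathcal P|/(2\sigma)$. If $B$ bridges at least half of $\mathcal P$, the claim holds.

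Otherwise, take a path of $\mathcal P$ that is not bridged, and a seed on it. Either the last vertex of the path is outside the seed's forward region, or its first vertex is outside the backward region. So the path contains a border arc of the seed. Assign the path to the label of that arc, which belongs to $H^*$.

Some class $U^{(z)}$ receives at least $|\mathcal P|/(2L)$ paths. Different paths have different seeds, so each label of this class receives fewer than $2z$ paths. Taking $U_j=U^{(z)}$, we get
$$|U_j^*|\ge\frac{|\mathcal P|}{4Lz}.$$
With (4) and (6), this yields $|U_j|/|U_j^*|\le80dL\lambda g^2R^{j-1}=R^j$, which restores (5). Since $z<\theta_j$, it also yields
$$\frac{|U_j^*|}{|U_{j-1}^*|}\ge\frac{\sigma}{80dL\theta_j}=\frac{\beta g}{80dR^j}=2\tau^{1/q}R^{(q+1)/2-j}.$$

If the claim failed at all $q$ steps, the product of these inequalities would give $|U_q^*|\ge2^q\tau$. This contradicts $|H^*|\le\tau$. ∎

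### 3.2 Completing Bridges to Paths

Let $\mathcal B$ be a family of arc sets, let $\beta\ge1$, and let $m\in\{0,1,2\}$. Suppose each $D\in\mathcal D$ has a polynomially long list of *routes* $r=(B,G_1,\dots,G_m)$. Here $B\in\mathcal B$, and each $G_i$ is a set of arcs outside $F$, called a *gate*. We require two things:

- Buying $B$ and one arc from each $G_i$ connects $D$.
- For fixed $D$ and $i$, distinct gates in position $i$ are disjoint.

The *route LP* has nonnegative variables $h_D(r)$, $z_B$ and $x_e$:
$$
\begin{aligned}
\text{Maximize}\quad&\textstyle\sum_D\sum_rh_D(r)\\
\text{subject to}\quad&\textstyle\sum_rh_D(r)\le1&&\text{for all }D,\\
&\textstyle\sum_{r\text{ uses }B}h_D(r)\le z_B&&\text{for all }D,B,\\
&\textstyle\sum_{r:\,G_i=G}h_D(r)\le x(G)&&\text{for all }D,i,G,\\
&\textstyle|x|\le\tau,\qquad\sum_B|B|z_B\le\beta\tau .
\end{aligned}
$$
Suppose $k'$ pairs have routes whose gates all meet $H$ and whose bridges come from a subfamily of total size at most $\beta\tau$. Then the LP value is at least $k'$, as one sees by taking $x$ to be the indicator of $H\setminus F$.

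**Lemma 3.2** *Suppose we know $\nu\ge1$ and a nonnegative vector $y$ with $y(G)\ge1/\nu$ for every gate $G$. If the route LP has value $X$, then we can buy $O(|y|+\nu^m\beta\tau)$ arcs that connect $\Omega(X)$ pairs of $\mathcal D$, both in expectation.*

**Proof.** Put $\eta=\nu^m$. Buy each $B$ with probability $\min(1,\eta z_B)$. Separately for each of the $m$ gate positions, buy each arc $e$ with probability $\min(1,y_e+\eta x_e)$. All choices are independent, and the expected number of arcs is as stated.

Fix $D$. For an entry $c$ of a route, let $h(c)$ be the $h_D$-weight of the routes that have $c$ in that position. A bridge $c$ is selected with probability at least $\min(1,\eta h(c))$. By (2), a gate $c$ is hit by the sample for its position with probability at least $\frac12\min(1,1/\nu+\eta h(c))$. These events are independent, because gates in one position are disjoint.

We check the condition of Lemma 2.3 with $C=8$. Call an entry *full* if $\eta h(c)\ge1$. If all entries in the positions $J$ are full, the product of their probabilities is at least $1/4$.

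Otherwise, choose an entry in $J$ that is not full, choosing the bridge if possible. Its probability is at least $\eta h(r_J)/2$. Every other entry in $J$ is a gate or a full bridge, so their probabilities multiply to at least $(2\nu)^{-m}\ge1/(4\eta)$.

In both cases the product is at least $h(r_J)/8$. Hence $D$ is connected with probability at least $\sum_rh_D(r)/64$. ∎

## 4 Approximating Pairwise Distance-$d$

**Theorem 4.1** *There is a randomized algorithm for Pairwise Distance-$d$ (unit costs, positive integer lengths, bounds at most $d$) that runs in time polynomial in the input size and $d$, and installs $\tilde O(d^8n^{1/2-1/144})(\mathrm{OPT}+n)$ edges in expectation.*

**Corollary 4.2** *For every fixed $d$, directed $d$-Spanner with unit costs and lengths is $\tilde O(n^{1/2-1/144})$-approximable in randomized polynomial time. The same holds for Distance-$d$ with an empty initial network.*

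Set
$$\alpha=N^{71/144},\qquad\rho=\Big\lceil\frac{N^2}{\alpha^2\tau}\Big\rceil,\qquad w=\rho\alpha .$$
We will use the estimate
$$\tau\rho^{70}=O(\alpha^4).\tag{7}$$
If $\rho=1$, it holds because $\tau<N^2/\alpha\le\alpha^4$. If $\rho\ge2$, then $\rho\le2N^2/(\alpha^2\tau)$. Since $\tau\ge N$, this gives $\tau\rho^{70}\le2^{70}N^{71}\alpha^{-140}=2^{70}\alpha^4$.

The algorithm first applies Lemma 2.2, at a cost of $O(\alpha\tau\log N)$. Every remaining pair has $|V_D|\le w$.

Each remaining pair has two weight functions $p_D,p'_D:V_D\to[1/\rho,1]$, initially equal to $1/\rho$. They measure the effort spent on reaching a vertex from $s$, and on reaching $t$ from it. Weights change only by being doubled and capped at $1$, so they remain multiples of $1/\rho$. Let $M$ bound the total of each weight function in the current round. Initially $M=\alpha$.

Sections 4.1–4.4 describe the steps of one round. Section 4.5 bounds the number of rounds.

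### 4.1 Cores and Gates

Fix $D=(s,t)\in\mathcal D$. Let $u_D$ be the first vertex of $P_D$ that is not reachable from $s$ in $F$. Let $v_D$ be the last vertex of $P_D$ that does not reach $t$ in $F$.

The predecessor of $u_D$ is reachable from $s$, so it does not reach $t$. Thus either $v_D$ is that predecessor, or $u_D\preceq v_D$. In the first case we call $D$ *short*, and the single arc $(v_D,u_D)$ connects it. In the second case, the subpath of $P_D$ from $u_D$ to $v_D$ is the *core* of $D$.

**Step 1.** While adding some single arc to $F$ would connect at least $k/(20\tau)$ unmarked pairs of $\mathcal D$, buy that arc and mark those pairs.

This buys at most $20\tau$ arcs. Since $|H\setminus F|\le\tau$, at most $k/20$ short pairs remain unconnected.

For $u\in V_D$ not reachable from $s$ in $F$, let $\mathrm{In}_D(u)$ be the set of arcs into $u$ whose tails are reachable from $s$ in $F$. For $v\in V_D$ that does not reach $t$ in $F$, let $\mathrm{Out}_D(v)$ be the set of arcs out of $v$ whose heads reach $t$ in $F$. These sets contain no arc of $F$. Both $\mathrm{In}_D(u_D)$ and $\mathrm{Out}_D(v_D)$ meet $H$.

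**Lemma 4.3** *We can compute nonnegative vectors $y,y'$ with $|y|,|y'|\le20M\tau$ such that the sets*
$$A_D=\{u:y(\mathrm{In}_D(u))\ge p_D(u)\},\qquad Z_D=\{v:y'(\mathrm{Out}_D(v))\ge p'_D(v)\}$$
*satisfy $u_D\in A_D$ and $v_D\in Z_D$ for all but at most $k/10$ pairs.*

**Proof.** Start from $y=0$. The deficit of $(D,u)$ is the positive part of $p_D(u)-y(\mathrm{In}_D(u))$. While some arc $e$ lies in $\mathrm{In}_D(u)$ for at least $k/(20\tau)$ choices of $(D,u)$ with positive deficit, raise $y_e$ by $1/\rho$.

Deficits are multiples of $1/\rho$, so each raise lowers their sum by at least $k/(20\tau\rho)$. The sum is initially at most $kM$. Hence $|y|\le20M\tau$.

At the end, each arc of $H\setminus F$ accounts for fewer than $k/(20\tau)$ pairs with $u_D\notin A_D$. So there are at most $k/20$ such pairs. The vector $y'$ is obtained symmetrically. ∎

### 4.2 Rich Pairs

For $z\in V_D$, define
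$$a_D(z)=\sum_{u\in A_D,\ u\preceq z}p_D(u),\qquad b_D(z)=\sum_{v\in Z_D,\ z\preceq v}p'_D(v),$$
and put
$$\mu_D=\sum_{u\in A_D}p_D(u)\,b_D(u)=\sum_{v\in Z_D}p'_D(v)\,a_D(v).$$
Call $D$ *rich* if $\mu_D\ge w$, and *poor* otherwise.

**Step 2.** Buy each arc $e$ with probability $\min(1,y_e)$. In a second sample, buy it with probability $\min(1,y'_e)$. For every two vertices $u\preceq v$ of $\Gamma$, buy a path from $u$ to $v$ with probability $1/w$. All choices are independent.

The expected number of arcs bought is at most $40M\tau+dN^2/w\le40M\tau+d\alpha\tau$.

**Lemma 4.4** *Step 2 connects each rich pair with probability at least $1/32$.*

**Proof.** For $u\in A_D$ and $v\in Z_D$ with $u\preceq v$, give the tuple $(u,v,(u,v))$ weight $p_D(u)p'_D(v)/\mu_D$. The weights sum to one.

Select $u$ if the first sample hits $\mathrm{In}_D(u)$. Select $v$ if the second sample hits $\mathrm{Out}_D(v)$. Select $(u,v)$ if its path is bought. These events are independent, and by (2) their probabilities are at least $p_D(u)/2$, $p'_D(v)/2$ and $1/w$. A fully selected tuple connects $D$.

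The tuples with first entry $u$ have total weight $p_D(u)b_D(u)/\mu_D\le p_D(u)$, because $b_D(u)\le|V_D|\le w\le\mu_D$. The second entry is handled in the same way. Any other nonempty set of positions determines the tuple, whose weight is at most $p_D(u)p'_D(v)/w$. So Lemma 2.3 applies with $C=4$. ∎

### 4.3 Poor Pairs

For a poor pair $D$, let
$$W_D=\{z\in V_D:a_D(z)\le\rho\text{ and }b_D(z)\le\rho\}.$$
A vertex $u\in A_D$ is *crowded* if $b_D(u)>\rho$, or if it has more than $\rho^2$ descendants in $W_D$. A vertex $v\in Z_D$ is *crowded* if $a_D(v)>\rho$, or if it has more than $\rho^2$ ancestors in $W_D$. Here ancestors and descendants refer to $\preceq$.

**Lemma 4.5** *For a poor pair, the crowded vertices of $A_D$ have total $p_D$-weight at most $2\alpha$. The same holds for $Z_D$ and $p'_D$.*

**Proof.** The vertices with $b_D(u)>\rho$ have total weight at most $\mu_D/\rho<\alpha$. Moreover,
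$$\sum_{u\in A_D}p_D(u)\,\big|\{z\in W_D:u\preceq z\}\big|=\sum_{z\in W_D}a_D(z)\le w\rho .$$
So the vertices with more than $\rho^2$ descendants in $W_D$ have total weight at most $w/\rho=\alpha$. The proof for $Z_D$ is symmetric. ∎

**Step 3.** For every poor pair, double $p_D$ on the crowded vertices of $A_D$ and double $p'_D$ on the crowded vertices of $Z_D$, capping the weights at $1$. The new weights take effect in the next round.

By Lemma 4.5, we may take $M=(2i+1)\alpha$ after $i$ rounds.

### 4.4 Narrow Pairs

Call $D$ *narrow* if it is poor and not short, $u_D$ is an uncrowded vertex of $A_D$, and $v_D$ is an uncrowded vertex of $Z_D$. The algorithm does not know which pairs are narrow.

For every poor pair, let $Y_D$ be the set of vertices of $W_D$ that have at most $\rho^2$ descendants in $W_D$ and at most $\rho^2$ ancestors in $W_D$. The algorithm can compute this set.

**Lemma 4.6** *The core of a narrow pair lies in $Y_D$.*

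**Proof.** Let $z$ be a vertex of the core, so that $u_D\preceq z\preceq v_D$. Then $b_D(z)\le b_D(u_D)\le\rho$ and $a_D(z)\le a_D(v_D)\le\rho$. Hence $z\in W_D$. Every descendant of $z$ is a descendant of $u_D$, and every ancestor of $z$ is an ancestor of $v_D$. Therefore $z\in Y_D$. ∎

For a poor pair, let $\Gamma_D$ be the subgraph of $\Gamma$ induced by $Y_D$, with each arc labelled by itself. For a rich pair, let $\Gamma_D$ be empty. Condition (A) holds with $g=\rho^2$, and each $\Gamma_D$ has at most $w\rho^2$ arcs.

**Step 4.**

1. Buy every arc that lies in more than $\rho^3k/\tau$ of the graphs $\Gamma_D$. Let $F_0$ consist of $F$ and these arcs.
2. Apply Lemma 3.1 with $g=\rho^2$, $\lambda=\rho^3$ and $q=4$, obtaining $\mathcal B$ and $\beta$.
3. Give $D$ the route $(B,\mathrm{In}_D(u),\mathrm{Out}_D(v))$ whenever $B\in\mathcal B$, $u\in A_D$, $v\in Z_D$, and $u$ reaches $v$ in $F_0\cup B$.
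4. Apply Lemma 3.2 with $m=2$, $\nu=\rho$, and the vector $y+y'$.

**Lemma 4.7** *Step 4 buys $O(M\tau)+\tilde O(d^{7/2}\alpha\tau)$ arcs in expectation. If at least $k/5$ pairs are narrow, it connects $\Omega(k)$ pairs in expectation.*

**Proof.** The first part buys at most $kw\rho^2/(\rho^3k/\tau)=\alpha\tau$ arcs and establishes (B). For a fixed pair, distinct gates in one position are disjoint. Each gate has $(y+y')$-value at least $1/\rho$, by the definition of $A_D$ and $Z_D$. So Lemma 3.2 applies, and it buys $O(M\tau+\rho^2\beta\tau)$ arcs. By (7),
$$\rho^2\beta=\tilde O\big(d^{7/2}\tau^{1/4}\rho^{2+15/2+8}\big)=\tilde O\big(d^{7/2}(\tau\rho^{70})^{1/4}\big)=\tilde O(d^{7/2}\alpha).$$

By Lemma 4.6, the cores of the narrow pairs are paths in their graphs $\Gamma_D$. They lie in $H$, so they use at most $\tau$ labels outside $F_0$. By Lemma 3.1, members of $\mathcal B$ of total size at most $\beta\tau$ bridge all but at most $k/20$ of these cores.

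Each bridged core gives a route with gates $\mathrm{In}_D(u_D)$ and $\mathrm{Out}_D(v_D)$, and both gates meet $H$. Thus the route LP has value at least $k/5-k/20$. ∎

### 4.5 Proof of Theorem 4.1

A connected pair has potential zero. For an unconnected pair $D=(s,t)$, the potential is $1$ plus the following amounts for each vertex $z$ of $P_D$:

- $\lceil\log_2(1/p_D(z))\rceil+\lceil\log_2(1/p'_D(z))\rceil$;
- $1$ if $z$ is not reachable from $s$ in $F$;
- $1$ if $z$ does not reach $t$ in $F$.

The potential of a pair is an integer that never increases, and it is at most $\Lambda=O(d\log N)$. Let $\Phi$ be the sum of the potentials, so that $\Phi\le k\Lambda$.

Consider one round, and set aside the at most $k/10$ exceptional pairs of Lemma 4.3. Every other pair belongs to at least one of the four classes below. Hence one of the classes has at least $k/5$ members.

- *Short pairs.* Step 1 connects all but $k/20$ of them.
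- *Rich pairs.* Step 2 connects each with probability at least $1/32$.
- *Poor pairs with $u_D$ crowded in $A_D$ or $v_D$ crowded in $Z_D$.* Suppose $u_D$ is crowded. If $p_D(u_D)<1$, then Step 3 lowers the potential of $D$. If $p_D(u_D)=1$, then Step 2 makes $u_D$ reachable from $s$ with probability at least $1/2$, which also lowers it. The case of $v_D$ is symmetric.
- *Narrow pairs.* If there are at least $k/5$ of them, Step 4 connects $\Omega(k)$ pairs in expectation.

In every case, $\Phi$ falls by $\Omega(k)=\Omega(\Phi/\Lambda)$ in expectation. Initially $\Phi\le N^2\Lambda$. After $O(\Lambda\log N)=\tilde O(d)$ rounds, all pairs are therefore connected with probability at least $1-N^{-2}$. If some pair remains, we buy every arc, which adds at most $1$ to the expected cost.

Throughout these rounds $M=\tilde O(d\alpha)$, so each round costs $\tilde O(d^{7/2}\alpha\tau)$ in expectation. The total is $\tilde O(d^{9/2}\alpha\tau)$. Finally, $\alpha=O(d\,n^{71/144})$, so (1) and Lemma 2.1 give the theorem. ∎

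## 5 Approximating Pairwise Distance-3

**Theorem 5.1** *There is a randomized polynomial-time algorithm for Pairwise Distance-3 (unit costs, positive integer lengths, bounds at most $3$) that installs $\tilde O(n^{1/3-1/6000})(\mathrm{OPT}+n)$ edges in expectation. In particular, directed and undirected 3-Spanner with unit costs and lengths are $\tilde O(n^{1/3-1/6000})$-approximable.*

In this section, set
$$\alpha=N^{1/3-1/6000},\qquad\rho=N^{1/2000},\qquad\xi=N^{0.047},\qquad w=\frac{N^2}{\alpha\tau}.$$
Since $\rho\alpha^3=N\le\tau$, we have $w\le\rho\alpha^2$. After applying Lemma 2.2, we may assume $|V_D|\le w$ for every remaining pair.

It suffices to describe a round that buys $\tilde O(\alpha\tau)$ arcs and connects $\Omega(k)$ pairs, both in expectation. Indeed, $O(\log N)$ such rounds connect all pairs with probability at least $1-N^{-2}$, and we finish as in Section 4.5.

A round examines solutions of the flow relaxation. Given one, it either makes the required progress or finds a linear inequality that holds for the optimum and fails for that solution.

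### 5.1 The Flow Relaxation

Every path for a pair $D=(s,t)$ has the form $\pi=(s,u,v,t)$. We use nonnegative variables $f_D(\pi)$ and $x_e$, with $x_e=1$ for $e\in F$, subject to
$$\sum_\pi f_D(\pi)=1,\qquad\sum_{\pi\ni e}f_D(\pi)\le x_e,\qquad\sum_{e\notin F}x_e\le\tau.\tag{8}$$
The first two constraints are imposed for all $D\in\mathcal D$ and all arcs $e$. The set $H\cup F$ and the paths $P_D$ define a solution of (8), which we call the *intended* solution.

Fix any solution $(x,f)$. For each pair, discard the paths through any vertex that carries less than $1/(20w)$ of that pair's flow. This discards at most $k/20$ flow in total. The other paths are *retained*.

Call a path *substantial* if $f_D(\pi)\ge1/(400\rho^2\alpha^2)$. Let $\deg(e)$ be the number of substantial paths through $e$, over all pairs. Define
$$y_e=x_e+\frac{\tau\deg(e)}{\rho^2\alpha^2k},\qquad p_e=\min(1,\alpha y_e).$$
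There are at most $400\rho^2\alpha^2k$ substantial paths, so $\sum_{e\notin F}y_e=O(\tau)$.

A retained path $\pi=(s,u,v,t)$ is *sharp* if $p_{su}\,p_{vt}<f_D(\pi)$, and *blunt* otherwise.

### 5.2 Blunt Paths

**Lemma 5.2** *If the blunt paths carry at least $k/4$ flow, we can buy $\tilde O(\alpha\tau)$ arcs that connect $\Omega(k)$ pairs, both in expectation.*

**Proof.** Choose independent uniform numbers $r_z\in[0,1]$ for the vertices in layers 1 and 2, and $r_{uv}\in[0,1]$ for the arcs between these layers. Buy

- a first arc $(s,u)$ if $r_u\le\alpha y_{su}$;
- a last arc $(v,t)$ if $r_v\le\alpha y_{vt}$;
- a middle arc $(u,v)$ if $r_ur_vr_{uv}\le\alpha y_{uv}$.

For $0<c\le1$, a product of three independent uniform numbers is at most $c$ with probability $c\,(1+\ln(1/c)+\frac12\ln^2(1/c))$. Thus each arc $e$ is bought with probability $\tilde O(\alpha y_e+N^{-2})$. This gives the cost bound.

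Fix $D=(s,t)$. Represent each blunt path by the tuple $(u,v,(u,v))$, with weight $f_D(\pi)$. Select $u$ if $r_u\le p_{su}$, select $v$ if $r_v\le p_{vt}$, and select $(u,v)$ if $r_{uv}\le\alpha y_{uv}/(p_{su}p_{vt})$. If all three entries are selected, the whole path is bought.

All flow of $D$ through $u$ uses the arc $(s,u)$, so it is at most $\min(1,x_{su})\le p_{su}$. Likewise, the flow through $v$ is at most $p_{vt}$. Any other nonempty set of positions determines the path. The product of its three selection probabilities is $\min(p_{su}p_{vt},\alpha y_{uv})\ge f_D(\pi)$.

So Lemma 2.3 applies with $C=1$. Summing over the pairs, at least $k/32$ are connected in expectation. ∎

### 5.3 Sharp Paths

**Lemma 5.3** *Every sharp path is substantial, and its first and last arcs satisfy $\deg(e)<\rho^2k/\tau$. If a sharp path exists, then $\tau<20\rho N$.*

**Proof.** Let $\pi=(s,u,v,t)$ be sharp. We always have $f_D(\pi)\le\min(p_{su},p_{vt})$, so sharpness forces $p_{su},p_{vt}<1$. Therefore
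$$\alpha^2y_{su}y_{vt}<f_D(\pi)\le\min(y_{su},y_{vt}).$$
It follows that $y_{su},y_{vt}<1/\alpha^2$. The definition of $y$ then gives the degree bound.

Since $\pi$ is retained, $y_{su},y_{vt}\ge1/(20w)$. Hence $f_D(\pi)>\alpha^2/(400w^2)\ge1/(400\rho^2\alpha^2)$, so $\pi$ is substantial. Finally, $1/(20w)<1/\alpha^2$ gives $\tau<20N^2/\alpha^3=20\rho N$. ∎

Let $\mathcal S_1$ be the set of sharp paths whose middle arc $e$ lies in $F$ or has $\deg(e)\le\xi k/\tau$. Let $\mathcal S_2$ be the set of the other sharp paths.

**Lemma 5.4** *Let $i\in\{1,2\}$, and suppose that $\mathcal S_i$ is nonempty. In polynomial time we can do one of the following:*

1. *buy $\tilde O(\alpha\tau)$ arcs that connect $\Omega(k)$ pairs, both in expectation;*
2. *certify, deterministically and without buying anything, that at most $3k/10$ of the paths $P_D$ with $D\in\mathcal D$ belong to $\mathcal S_i$.*

**Proof.** Let $\Gamma_D$ consist of vertex-disjoint copies of the paths of $D$ in $\mathcal S_i$, labelled by the original arcs. Condition (A) holds with $g=4$. By Lemma 5.3, $\tau=O(N^{1.0005})$.

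*The case $i=1$.* Take $F_0=F$. Since $\rho^2\le\xi$, Lemma 5.3 shows that (B) holds with $\lambda=\xi$. Apply Lemma 3.1 with $q=6$. Give $D$ the route $(B)$ whenever $F\cup B$ connects $D$.

Lemma 3.2 applies with $m=0$ and the zero vector. Its cost is $O(\beta\tau)$, where
$$\beta=\tilde O(\tau^{1/6}\xi^{7/2})=\tilde O(N^{0.33125})=\tilde O(\alpha).$$

*The case $i=2$.* Let $F_0$ consist of $F$ and all middle arcs. We do not buy these middle arcs. By Lemma 5.3, (B) holds with $\lambda=\rho^2$. Apply Lemma 3.1 with $q=45$, so that $\beta=\tilde O(\tau^{1/45}\rho^{46})$.

Give $D$ the route $(B,\{e\})$ whenever one of its paths in $\mathcal S_2$ has middle arc $e$ and has its other two arcs in $F\cup B$. Such an arc $e$ lies outside $F$ and satisfies $\alpha y_e>\xi/(\rho^2\alpha)$.

So Lemma 3.2 applies with $m=1$, $\nu=\rho^2\alpha/\xi$, and the vector $\alpha y$ restricted to the arcs outside $F$. Its cost is $O(\alpha\tau+\nu\beta\tau)$. Since $1.0005/45+48/2000<0.047$, we have
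$$\nu\beta=\alpha\cdot\tilde O\big(\tau^{1/45}\rho^{48}/\xi\big)=\tilde O(\alpha).$$

*Conclusion.* In either case, solve the route LP. If its value is at least $k/4$, round it by Lemma 3.2, which gives the first outcome.

If $k'$ of the paths $P_D$ lie in $\mathcal S_i$, then Lemma 3.1 shows that the LP value is at least $k'-k/20$. A value below $k/4$ therefore certifies that $k'\le3k/10$. ∎

### 5.4 Proof of Theorem 5.1

We run the ellipsoid method on (8) with the following oracle. If the query point violates (8), return a violated constraint. If its blunt paths carry at least $k/4$ flow, apply Lemma 5.2 and end the round.

Otherwise the sharp paths carry more than $k-k/20-k/4=7k/10$ flow. Some $\mathcal S_i$ then carries more than $7k/20$ flow, and we apply Lemma 5.4 to it. The first outcome ends the round. In the second outcome, return the inequality
$$\sum_D\ \sum_{\pi\in\mathcal S_i}f_D(\pi)\le3k/10 .$$
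The query point violates this inequality, and the intended solution satisfies it.

All returned inequalities have polynomial encoding length and hold at the intended solution. If the oracle never ended the round, the ellipsoid method would conclude, after polynomially many queries, that they have no common solution [15]. This is impossible. So the round ends in polynomial time, having bought $\tilde O(\alpha\tau)$ arcs and connected $\Omega(k)$ pairs in expectation.

Since $N=O(n)$ and $\tau=O(\mathrm{OPT}+n)$, the theorem follows. ∎
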